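# An Elementary Convergence Proof for the Augmented Lagrangian Method for the H-Weighted Nearest Correlation Matrix Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [10], Qi and Sun proved that an inexact augmented Lagrangian method for the H-weighted nearest correlation matrix problem with positive weights converges, and that its multipliers eventually converge at a linear rate which improves as the penalty parameter grows. Their proof rests on the characterization of strong regularity in nonlinear semidefinite programming and on the theory of the proximal point algorithm. We give a short, self-contained proof that uses neither. The Lipschitz invertibility of the Karush-Kuhn-Tucker mapping follows from one matrix identity and one inner product inequality, and the same inequality gives the convergence of the method. The convergence factors of [10] are recovered as stated there. One of the three stopping tests turns out to be unnecessary, and the relative tolerances need only tend to zero.

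**AMS subject classifications.** 90C22, 90C25, 90C31

## 1 Introduction

In [10], Qi and Sun studied Higham's H-weighted nearest correlation matrix problem [7]:

$$\begin{array}{ll}\min & \frac12\|H\circ(X-G)\|^2\\ \text{s.t.} & \operatorname{diag}(X)=e,\\ & X\succeq 0.\end{array}\tag{1}$$

Here $X$, $G$ and $H$ belong to the space $\mathcal S^n$ of real symmetric $n\times n$ matrices, $\circ$ is the entrywise product, $\|\cdot\|$ is the Frobenius norm, and $e=(1,\dots,1)^T$. As in [10], *all entries of $H$ are assumed to be positive*. Writing $A_+$ for the projection of $A\in\mathcal S^n$ onto the positive semidefinite cone, the augmented Lagrangian of (1) is

$$\begin{aligned}L_c(X,y,Z):={}&\tfrac12\|H\circ(X-G)\|^2+y^T(e-\operatorname{diag}(X))+\tfrac c2\|e-\operatorname{diag}(X)\|^2\\&+\tfrac1{2c}\big(\|(Z-cX)_+\|^2-\|Z\|^2\big).\end{aligned}\tag{2}$$

The method of [10] minimizes (2) approximately in $X$ and then updates the multiplier $(y,Z)$. The main theorem of that paper [10, Thm. 3.5] says that, under Rockafellar's stopping tests, the iterates converge to the Karush-Kuhn-Tucker (KKT) point. It also bounds the asymptotic contraction factor of the multipliers by $\zeta/\sqrt{\zeta^2+c_\infty^2}$ and the primal error by a multiple of the multiplier step. Here $c_\infty$ is the limiting penalty parameter and $\zeta$ is a Lipschitz constant for the local inverse of the KKT mapping. Strict complementarity is not assumed.

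The proof in [10] has two stages. First, constraint nondegeneracy and the strong second-order sufficient condition are verified, so that a theorem of Sun [14, Thm. 4.1] supplies $\zeta$. That theorem depends on the generalized Jacobian of $(\cdot)_+$ and on a nonsmooth inverse function theorem. Second, the convergence and the rates are taken from Rockafellar's proximal point theory [11, 12].

Both stages have since been refined. The method needs only an error bound at the solution, which can be obtained from the characterization of robust isolated calmness by Ding, Sun and Zhang [3]. This again requires second-order variational analysis of the cone. Cui, Sun and Toh [2] weakened the hypotheses of the second stage within the proximal point framework. Zhao and Chen [15] estimated the rate directly for convex nonlinear programs under the stopping test of Eckstein and Silva [4], but they assume an error bound and a sufficiently large penalty parameter.

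The purpose of this paper is to carry out both stages by elementary calculation. The main observation is that $SZ=0$ and $S'Z'=0$ imply

$$S(Z-Z')=-(S-S')Z'.$$

If we subtract two stationarity equations and multiply by $S$, this identity removes the difference of the matrix multipliers. The difference of the vector multipliers can then be read off the diagonal, because the diagonal of $S$ is close to $e$. Together with strong convexity, this gives an explicit $\zeta$. No tangent cone, eigenvalue partition, derivative of the projection or dual problem is needed.

Several ingredients have earlier sources. Multiplying the stationarity equation by the primal matrix is a known way to compute the multiplier at an exact solution; see Journée et al. [8] and Bandeira, Boumal and Singer [1, Lem. 4.4]. We apply this device to the difference of two perturbed solutions. The infinitesimal form of the above identity is the familiar linearized complementarity equation (see, e.g., [16, Prop. 2.1]), and an elementary sensitivity analysis under strict complementarity is given in [5]. Pairing a multiplier estimate with coercivity is classical in nonlinear programming [6].

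For the second stage, the closest argument is that of [15, Thm. 4.1], which combines a decrease inequality with an error bound, as Solodov and Svaiter [13] did for proximal methods. The use of strong convexity to absorb a relative gradient error goes back to Kort and Bertsekas [9]. Our contribution is the direct proof of Lipschitz invertibility and an arrangement of these ideas that yields the factors of [10] for all positive penalty parameters.

Section 2 establishes two estimates for the perturbed KKT system and derives $\zeta$ from them. Section 3 describes the method and proves the convergence theorem. Section 4 concludes.

## 2 Two Properties of the Perturbed KKT System

The two estimates of this section replace constraint nondegeneracy and the strong second-order sufficient condition. We first fix the notation.

For a square matrix $A$, $\operatorname{diag}(A)$ is the vector of its diagonal entries, and $\operatorname{Diag}(y)$ is the diagonal matrix with diagonal $y$. Product spaces carry the Euclidean product norm. Put

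$$\mathcal Q(B):=H\circ H\circ B,\qquad h:=\min_{i,j}H_{ij}>0,\qquad M:=\max\{1,\max_{i,j}H_{ij}^2\},$$

so that

$$\langle B,\mathcal Q(B)\rangle\ge h^2\|B\|^2,\qquad\|\mathcal Q(B)\|\le M\|B\|.\tag{3}$$

Call a pair $(S,Z)$ *complementary* if $S\succeq0$, $Z\succeq0$ and $SZ=0$. Any two complementary pairs satisfy

$$\langle S-S',Z-Z'\rangle=-\langle S,Z'\rangle-\langle S',Z\rangle\le0.\tag{4}$$

We use three textbook facts about the projection. The pair $(A_+,(-A)_+)$ is the unique complementary pair whose difference is $A$. The map $A\mapsto A_+$ is nonexpansive. The gradient of $\frac12\|A_+\|^2$ is $A_+$.

For $u=(X,y,Z)$ and $p=(R,v,V)$ in $\mathcal S^n\times\mathbb R^n\times\mathcal S^n$, consider the perturbed KKT system

$$\left.\begin{array}{r}\mathcal Q(X-G)-\operatorname{Diag}(y)-Z=R\\ \operatorname{diag}(X)+v=e\\ (X+V,\,Z)\ \text{is complementary}\end{array}\right\}.\tag{5}$$

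Its solutions for $p=0$ are the KKT points of (1). They are also the zeros of the continuous mapping

$$F(u)=\begin{bmatrix}F_1\\F_2\\F_3\end{bmatrix}:=\begin{bmatrix}\mathcal Q(X-G)-\operatorname{Diag}(y)-Z\\ e-\operatorname{diag}(X)\\ Z-(Z-X)_+\end{bmatrix},\tag{6}$$

which is the mapping in [10, Eq. (19)].

There is exactly one KKT point $\bar u=(\overline X,\bar y,\overline Z)$. Indeed, (1) has a unique solution $\overline X$ by compactness and strict convexity, and a multiplier exists because $X=I$ satisfies Slater's condition. Multiplying the first equation of (5), with $p=0$, by $\overline X$ and taking diagonals gives $\bar y=\operatorname{diag}\big(\overline X\,\mathcal Q(\overline X-G)\big)$. The same equation then determines $\overline Z$.

In the next two lemmas, $u$ and $u'$ solve (5) with perturbations $p$ and $p'$, respectively. The symbol $\Delta$ denotes an unprimed quantity minus its primed counterpart. Subtraction gives

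$$\mathcal Q(\Delta X)-\Delta R=\operatorname{Diag}(\Delta y)+\Delta Z,\qquad\operatorname{diag}(\Delta X)=-\Delta v.\tag{7}$$

### 2.1 The Multiplier Estimate

The first estimate controls the multipliers by the primal variable and the perturbation.

**Lemma 2.1** *Let $S:=X+V$. Suppose that $S_{ii}\ge\frac12$ for all $i$ and that $\|S\|+\|Z'\|\le\beta$. Then*

$$\|\Delta u\|\le K\big(\|\Delta X\|+\|\Delta p\|\big),\qquad K:=(4\beta+2)M.$$

**Proof.** Put $t:=\|\Delta X\|+\|\Delta p\|$, $B:=\mathcal Q(\Delta X)-\Delta R$ and $S':=X'+V'$. Then $\|B\|\le Mt$ and $\|\Delta S\|\le t$. Since $SZ=S'Z'=0$, we have $S\,\Delta Z=-(\Delta S)Z'$. Multiplying the first equation of (7) on the left by $S$ therefore gives

$$S\operatorname{Diag}(\Delta y)=SB+(\Delta S)Z'.\tag{8}$$

The diagonal entries on the left are $S_{ii}\Delta y_i$, and the right side has norm at most $\beta Mt$. Hence $\|\Delta y\|\le2\beta Mt$. By (7),

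$$\|\Delta Z\|\le\|B\|+\|\Delta y\|\le(2\beta+1)Mt.$$

Adding these two bounds to $\|\Delta X\|\le Mt$ proves the lemma. $\square$

### 2.2 The Monotonicity Estimate

The second estimate goes in the opposite direction. It is the usual monotonicity of the KKT system [11], with the strong convexity term retained.

**Lemma 2.2** *For any two solutions of (5) as above,*

$$h^2\|\Delta X\|^2\le\langle\Delta R,\Delta X\rangle-\langle\Delta v,\Delta y\rangle-\langle\Delta V,\Delta Z\rangle\le\|\Delta p\|\,\|\Delta u\|.$$

**Proof.** Take the inner product of the first equation of (7) with $\Delta X$ and use (3). The second equation of (7) gives $\langle\Delta X,\operatorname{Diag}(\Delta y)\rangle=-\langle\Delta v,\Delta y\rangle$, and (4) gives $\langle\Delta X,\Delta Z\rangle\le-\langle\Delta V,\Delta Z\rangle$. This proves the first inequality. The second is the Cauchy-Schwarz inequality. $\square$

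Together, the two lemmas give the Lipschitz invertibility of $F$. This is [10, Prop. 2.5], now with an explicit neighborhood and constant.

**Proposition 2.3** *Let $\beta:=1+\|\overline X\|+\|\overline Z\|$, $K:=(4\beta+2)M$ and $\zeta:=1+4K+2K^2/h^2$. For all $u$ and $u'$ within distance $1/3$ of $\bar u$,*

$$\|u-u'\|\le\zeta\,\|F(u)-F(u')\|.\tag{9}$$

**Proof.** For $u=(X,y,Z)$, consider the complementary pair

$$S:=(X-Z)_+=X-F_3,\qquad N:=(Z-X)_+=Z-F_3.$$

The point $\hat u:=(X,y,N)$ solves (5) with $p:=(F_1+F_3,\,F_2,\,-F_3)$. Define $S'$, $N'$, $\hat u'$ and $p'$ from $u'$ in the same way.

By nonexpansiveness, $\|S-\overline X\|$ and $\|N'-\overline Z\|$ are at most $\sqrt2/3<1/2$. Thus $S_{ii}\ge\frac12$ and $\|S\|+\|N'\|\le\beta$. Lemmas 2.1 and 2.2, applied to $\hat u$ and $\hat u'$, give

$$\|\Delta\hat u\|\le\frac Kh\sqrt{\|\Delta p\|\,\|\Delta\hat u\|}+K\|\Delta p\|\le\frac12\|\Delta\hat u\|+\Big(\frac{K^2}{2h^2}+K\Big)\|\Delta p\|.$$

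Hence $\|\Delta\hat u\|\le(K^2/h^2+2K)\|\Delta p\|$. Since $\|\Delta p\|\le2\|\Delta F\|$ and $\|\Delta u\|\le\|\Delta\hat u\|+\|\Delta F\|$, inequality (9) follows. $\square$

## 3 The Augmented Lagrangian Method

Each iterate of the method solves a system of the form (5), so the results of Section 2 apply to it directly.

### 3.1 Description of the Method

Write $w^k=(y^k,Z^k)$, $u^k=(X^k,y^k,Z^k)$ and $\bar w=(\bar y,\overline Z)$. The starting point is arbitrary. Given $w^k$ and $c_k>0$, the method finds an approximate minimizer $X^{k+1}$ of $L_{c_k}(\cdot,y^k,Z^k)$ and sets

$$y^{k+1}:=y^k+c_k\big(e-\operatorname{diag}(X^{k+1})\big),\qquad Z^{k+1}:=(Z^k-c_kX^{k+1})_+.\tag{10}$$

Define

$$g^k:=\nabla_XL_{c_k}(X^{k+1},y^k,Z^k),\qquad s_k:=\|w^{k+1}-w^k\|,\qquad d_k:=\|w^k-\bar w\|.$$

In [10, Alg. 3.4], the sequence $\{c_k\}$ is nondecreasing, and $X^{k+1}$ must pass the three tests

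$$\text{(A)}\ \ \|g^k\|^2\le\frac{h^2\varepsilon_k^2}{2c_k},\qquad\text{(B)}\ \ \|g^k\|^2\le\frac{h^2\delta_k^2}{2c_k}\,s_k^2,\qquad\text{(C)}\ \ \|g^k\|\le\frac{\delta_k'}{c_k}\,s_k.$$

The tolerances there are positive, with $\sum\varepsilon_k<\infty$, $\sum\delta_k<\infty$ and $\delta_k'\to0$.

### 3.2 Estimates for One Step

The next lemma holds however $X^{k+1}$ is chosen. Its first inequality is the counterpart for $F$ of a residual estimate of Rockafellar [11, Eq. (4.21)].

**Lemma 3.1** *Every step of the form (10) satisfies*

$$\|F(u^{k+1})\|^2\le\|g^k\|^2+s_k^2/c_k^2\tag{11}$$

*and*

$$d_{k+1}^2+s_k^2+c_kh^2\|X^{k+1}-\overline X\|^2\le d_k^2+c_k\|g^k\|^2/h^2.\tag{12}$$

**Proof.** Put $(v,V):=(w^{k+1}-w^k)/c_k$. Differentiating (2) and using (10), we find

$$\begin{gathered}g^k=\mathcal Q(X^{k+1}-G)-\operatorname{Diag}(y^{k+1})-Z^{k+1},\\ \operatorname{diag}(X^{k+1})+v=e,\qquad c_k(X^{k+1}+V)=(c_kX^{k+1}-Z^k)_+.\end{gathered}$$

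The last matrix is complementary to $Z^{k+1}$. Thus $u^{k+1}$ solves (5) with $p=(g^k,v,V)$.

The first two components of $F(u^{k+1})$ are $g^k$ and $v$. Complementarity gives $Z^{k+1}=(Z^{k+1}-X^{k+1}-V)_+$, so the third component has norm at most $\|V\|$ by nonexpansiveness. This proves (11).

Now let $r:=\|X^{k+1}-\overline X\|$. Lemma 2.2, applied to $u^{k+1}$ and $\bar u$, gives

$$h^2r^2\le\|g^k\|r-\frac1{c_k}\langle w^{k+1}-w^k,\,w^{k+1}-\bar w\rangle=\|g^k\|r-\frac{s_k^2+d_{k+1}^2-d_k^2}{2c_k}.$$

Multiply by $2c_k$ and use $2\|g^k\|r\le h^2r^2+\|g^k\|^2/h^2$ to obtain (12). $\square$

### 3.3 The Convergence Theorem

Let $\zeta>0$ be *any* constant such that

$$\|u-\bar u\|\le\zeta\|F(u)\|\quad\text{for all $u$ in some neighborhood of $\bar u$.}\tag{13}$$

Proposition 2.3 provides one. Every constant admissible in [10, Prop. 2.5] also satisfies (13), so the following result contains [10, Thm. 3.5].

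**Theorem 3.2** *Assume that all entries of $H$ are positive, and let $\zeta$ satisfy (13). Let $\{u^k\}$ be an infinite sequence satisfying (10) and test* (B)*, where $\inf_kc_k>0$ and $0\le\delta_k\to0$. Then $u^k\to\bar u$, and for all sufficiently large $k$,*

$$\|w^{k+1}-\bar w\|\le a_k\|w^k-\bar w\|,\qquad a_k:=\frac{\zeta(\zeta^2+c_k^2)^{-1/2}+\delta_k}{1-\delta_k}.\tag{14}$$

*If test* (C) *also holds, with $0\le\delta_k'\to0$, then for all sufficiently large $k$,*

$$\|X^{k+1}-\overline X\|\le a_k'\|w^{k+1}-w^k\|,\qquad a_k':=\frac{\zeta(1+\delta_k')}{c_k}.\tag{15}$$

*If $c_k\to c_\infty\le\infty$, then $a_k\to\zeta(\zeta^2+c_\infty^2)^{-1/2}$ and $a_k'\to\zeta/c_\infty$, both limits being zero when $c_\infty=\infty$.*

**Proof.** Consider only $k$ so large that $\delta_k<1$ and $\zeta h^2\delta_k\le4$. Substituting (B) into (12) gives

$$d_{k+1}^2+(1-\delta_k^2/2)\,s_k^2+c_kh^2\|X^{k+1}-\overline X\|^2\le d_k^2.\tag{16}$$

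Thus $d_k$ is eventually nonincreasing, and $d_k^2-d_{k+1}^2\to0$. It follows that $s_k\to0$, $X^k\to\overline X$, and $\{u^k\}$ is bounded. By (B) and (11), $F(u^k)\to0$. Every accumulation point of $\{u^k\}$ is therefore the unique zero $\bar u$ of $F$, so $u^k\to\bar u$.

For large $k$ we may now combine (13) with (11):

$$\|X^{k+1}-\overline X\|^2+d_{k+1}^2\le\frac{\zeta^2}{c_k^2}\big(s_k^2+c_k^2\|g^k\|^2\big).\tag{17}$$

Under (C) we have $c_k\|g^k\|\le\delta_k's_k$, and (15) follows.

To prove (14), put $q_k:=\zeta(\zeta^2+c_k^2)^{-1/2}$ and $\tau_k:=c_kh^2\delta_k^2/2$. By (B) and (17),

$$(c_k^2/\zeta^2)\,d_{k+1}^2\le(1+\tau_k)s_k^2.$$

Add $d_{k+1}^2$ to both sides, multiply by $q_k^2$, and then use (16):

$$d_{k+1}^2\le q_k^2(1+\tau_k)\,(d_{k+1}^2+s_k^2)\le\frac{q_k^2(1+\tau_k)}{1-\delta_k^2/2}\,d_k^2.\tag{18}$$

Since $q_kc_k\le\zeta$, we have $q_k^2\tau_k\le q_k\zeta h^2\delta_k^2/2\le2q_k\delta_k$. The numerator in (18) is thus at most $(q_k+\delta_k)^2$, while the denominator is at least $(1-\delta_k)^2$. This proves (14). The limits of $a_k$ and $a_k'$ follow from their definitions. $\square$

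We add three remarks.

(i) Taking $\delta_k=\delta_k'=0$ gives the convergence result for the exact method [10, Prop. 3.1].

(ii) Neither test (A) nor the summability of $\{\delta_k\}$ was used. Moreover, the numerator in (18) is at most $(q_k+\zeta h^2\delta_k^2/4)^2$. Hence (14) holds with a factor $q_k+O(\delta_k^2)$ in place of $a_k=q_k+O(\delta_k)$.

(iii) The theorem does not depend on the inner solver. In particular, we neither use nor reprove the separate result [10, Thm. 3.3] on the Newton-CG method. With positive tolerances, any solver whose iterates converge to the minimizer of the strongly convex function $L_{c_k}(\cdot,y^k,Z^k)$ passes the tests after finitely many steps, unless $w^k=\bar w$ already. Indeed, its gradients tend to zero and its trial values of $s_k$ tend to the length of the exact multiplier step. If that length is zero, (11) applied to the exact step gives $w^k=\bar w$.

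## 4 Conclusion

We have proved the convergence theorem of Qi and Sun, together with the Lipschitz invertibility on which it depends, using only the existence of multipliers under Slater's condition and basic properties of the projection. Identity (8) takes the place of semidefinite perturbation theory, and inequality (12) takes the place of proximal point theory.

The explicit constant in Proposition 2.3 has not been optimized, but it involves only the extreme weights and the norms of $\overline X$ and $\overline Z$. It does not depend on their ranks or their smallest positive eigenvalues. Positivity of the weights enters through (3), so zero weights, which are discussed in [10, Sec. 2.2] but lie outside [10, Thm. 3.5], are not covered.
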